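# The Memristor Cost of Nonlinear Memory in Hybrid Reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid reservoirs combine linear inductor-resistor-capacitor (LRC) circuits, which store a signal, with memristors, which transform it. We ask how many of their elements have to be memristors. The input is a stationary Gaussian signal with bounded spectral density, and the readout is linear and time-invariant. The task is to recall, to a fixed accuracy, all but a vanishing fraction of the products of $n\ge2$ inputs delayed by at most $T$. We prove that as $T\to\infty$ this requires order $T^{n-1}$ nonlinear elements and order $T^n$ outputs, and we find the best constant in each bound. The bounds hold for nonlinear elements of any kind, with or without feedback. Each constant is approached by noise-free, ideally coupled layers of LRC circuits and biased, weakly driven memristors, while the other resource keeps its optimal order. These reservoirs have extensive total memory of order $n$, although only $O(N^{1-1/n})$ of their $N$ state variables are memristive.

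## Introduction

A reservoir computer approximates a function of an input's history by a linear combination of the variables of a driven dynamical system. The number of orthogonal functions it can reconstruct is limited by the number of these variables [1]. Suitable linear reservoirs recall the input over a time proportional to their size [2, 3].

Sheldon, Kolchinsky and Caravelli [4] extended this notion of extensive memory to products of delayed inputs, and studied it in circuits with separate LRC and memristor layers. A pair of memristors followed by an LRC layer recalled equal-time products. An LRC layer followed by memristors also recalled unequal-time products, and simulations indicated that its total quadratic memory is extensive. In that design nearly everything is a memristor: 760 of the 780 variables in their benchmark. Since the two kinds of element do different jobs, it is natural to count them separately. How many memristors does a given amount of nonlinear memory require?

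Existing results do not settle this. The bound of Dambre et al. [1] counts all variables alike. Nokkala, Centrone and Arzani [5] show that a linear reservoir cannot raise the capacity at a fixed delay above what its nonlinear preprocessing supplies. They assume that one of the two stages is memoryless, and leave open the case where both have memory. In signal processing, parallel cascades reduce the cost of one given Volterra filter [6]. The diagonal representation of discrete-time Volterra filters [7] shows that $O(T^{n-1})$ ideal multipliers suffice to form all products of order $n$, but it says nothing about necessity, or about what can be saved by tolerating an error.

Here we determine the leading-order cost at every order and accuracy, for Gaussian inputs with bounded spectral density and a linear time-invariant readout. Choose a region of the $n$-dimensional frequency space that holds enough of the power of a product. The number of state variables is set by the *volume* of this region, and the number of memristors by its largest *cross-section* at fixed total frequency. The lower bounds allow any nonlinear device. In the noise-free model with constant biases and ideal couplings, the memristor of [4] approaches them, so no other device is more economical.

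The next section defines the circuits and the two constants. We then state the lower bounds, describe the optimal reservoirs, and compare the two layer orderings of [4]. Complete proofs are in the supplemental material.

## Background

### Input and Total Memory

Throughout, $u$ is a centered stationary Gaussian process with continuous paths, unit variance and covariance

$$c(t)=\int e^{i\omega t}S(\omega)\,d\omega ,$$

where $S$ is even and bounded. Such a process is ergodic, and $c(t)\to0$. We therefore write long-time averages as expectations, with $\|x\|^2=\mathbb E|x|^2$.

Fix $n\ge2$ and $0<\epsilon<1$. For delays $\tau=(\tau_1,\dots,\tau_n)$, the target and the memory function are

$$z_\tau=u(-\tau_1)\cdots u(-\tau_n),\qquad m_n(\tau)=1-\min_{\hat z}\frac{\|z_\tau-\hat z\|^2}{\|z_\tau\|^2}.$$

Here $\hat z$ ranges over affine combinations of the outputs at time $0$. The total memory $\tau^{(n)}_\epsilon$ of [4] is the volume of the set of delays with $m_n>1-\epsilon$. We use the part that lies in a window,

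$$\tau^{(n)}_\epsilon(T)=\big|\{\tau\in[0,T]^n: m_n(\tau)>1-\epsilon\}\big| .$$

A family of reservoirs indexed by $T$ *fills the window* if $\tau^{(n)}_\epsilon(T)/T^n\to1$.

### Circuit Elements and Structure

We use the sub-circuits of [4]. An LRC sub-circuit with unit inductance and driving voltage $V$ obeys

$$\ddot q+2\gamma\dot q+(\gamma^2+\omega_0^2)q=V,\qquad \gamma>0 .$$

It has eigenvalues $-\gamma\pm i\omega_0$ and outputs $q,\dot q$. A memristor sub-circuit obeys

$$\dot\eta=-\alpha\eta+\frac{V}{\beta(1-\chi\eta)},\tag{1}$$

with hard barriers confining its output $\eta$ to $[0,1]$. All memristors share the same parameters $\alpha,\beta>0$ and $0<\chi<1$.

A *hybrid reservoir* consists of finitely many layers of these sub-circuits. Each driving voltage is a fixed linear combination of the input, the outputs of earlier layers, and a constant bias. We write $M$ for the number of memristors and $N$ for the number of outputs. In a hybrid reservoir every state variable counts as an output. We say that it has *fading memory* if, almost surely, trajectories with the same input and different initial states converge to one another.

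The lower bounds apply to a much larger class. A *circuit with $M$ nonlinear elements* is one whose outputs lie in the closed linear span of

- constants, the values of $u$, and any sources independent of $u$;
- the values, at all times, of $M$ finite-variance signals $y_1,\dots,y_M$ that are jointly stationary with $u$.

Nothing is assumed about how the $y_j$ are produced. For a hybrid reservoir they are the memristor states. A two-terminal element wired directly into a stable linear network can be replaced by a fixed resistor in series with a source $y_j$. The definition thus also covers the currents and voltages of networks with feedback, in any stationary regime of finite variance.

### Frequency Volume and Cross-Section

We describe delays by a common delay $s=\tau_1$ and lags $d=(\tau_2-\tau_1,\dots,\tau_n-\tau_1)$, with components $d_2,\dots,d_n$. The conjugate variables are the total frequency $\omega=\omega_1+\dots+\omega_n$ and $\xi=(\omega_2,\dots,\omega_n)$, so that

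$$\sum_i\omega_i\tau_i=\omega s+\xi\cdot d .$$

Both changes of variables preserve volume. Put $\Sigma(\omega,\xi)=S(\omega_1)\cdots S(\omega_n)$, which is a bounded probability density.

Call a measurable set $E\subset\mathbb R^n$ *admissible* if it is bounded, $E=-E$, and $\int_E\Sigma>1-\epsilon$. Its cross-sections are $E_\omega=\{\xi:(\omega,\xi)\in E\}$. Taking infima over admissible sets, define

$$\mu_n(\epsilon)=\inf_E\,\sup_\omega|E_\omega|,\qquad \nu_n(\epsilon)=\inf_E|E| .\tag{2}$$

Both constants are positive and finite, and both are found by water-filling. For $\nu_n$ one keeps the largest values of $\Sigma$ overall. For $\mu_n$ one keeps the largest values in each cross-section. Finally, let

$$W_k=\frac1{k!}\Big(\frac{T}{2\pi}\Big)^k .$$

## Results

### Lower Bounds for Arbitrary Circuits

**Theorem 1 (Cost of nonlinear memory).** *If a family of circuits with $M$ nonlinear elements and $N$ outputs fills the window, then*

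$$\liminf_{T\to\infty}\frac{M}{W_{n-1}}\ge\mu_n(\epsilon),\qquad \liminf_{T\to\infty}\frac{N}{W_n}\ge\nu_n(\epsilon).$$

The second bound is a continuous-time refinement of [1]. The first does not depend on the number of linear elements. A linear time-invariant element cannot change the total frequency $\omega$ of a signal, so at each $\omega$ the outputs reach at most $M$ functions of $\xi$. Linear elements can supply any common delay, but the lags must be paid for with nonlinear ones.

The proof combines this rank argument, familiar from principal components of time series [8], with a time-frequency counting argument in the manner of Landau [9].

### Optimal Hybrid Reservoirs

**Theorem 2 (Optimality of memristors).** *Let $E$ be admissible, $\mu>\sup_\omega|E_\omega|$ and $\nu>|E|$. For all large $T$ there is a hybrid reservoir with fading memory such that*

$$M\le\mu W_{n-1},\qquad N\le\nu W_n,\qquad \tau^{(n)}_\epsilon(T)\ge T^n-O(T^{n-1}).$$

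*Its number of layers is bounded in terms of $n$.*

By eqn. (2), neither constant in Theorem 1 can be improved. Either one can be approached while the other resource stays within a constant factor of its minimum. These reservoirs satisfy $\tau^{(n)}_\epsilon\ge\text{const}\cdot N$ and $M=O(N^{1-1/n})$. Extensive total memory, observed numerically for $n=2$ in [4], is therefore attainable at every order with a vanishing fraction of memristors.

The reservoir has three stages. An LRC layer produces delayed copies of a filtered input $v$. Memristors, acting as squarers, form the products

$$Y_d(t)=v(t)\,v(t-d_2)\cdots v(t-d_n)\tag{3}$$

for $d$ in a union of shifted lattices. Each product then drives a bank of LRC sub-circuits, which supplies the common delay.

The difficulty lies in the constant. To save memristors the lags must be undersampled, so different values of $\xi$ become aliases of one another. The best choice is to keep the strongest aliases and discard the rest, as in sub-Nyquist sampling [10]. There a filter selects them directly. Here the only filters that can separate aliases act on the individual factors, so their joint response is a product $P(\omega_1)\cdots P(\omega_n)$, and the optimal region is generally not a product set.

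We take $P$ to be a high power of an approximation to $S$. This preserves the ranking of the aliases and magnifies the ratios between them. The interpolation used in multicoset sampling [11] then recovers the strongest ones with negligible leakage from the others.

Evaluating eqn. (2) for $n=2$ gives the following minimal costs, to leading order in $T$.

| Input spectrum | Memristors $M$ | State variables $N$ |
|---|---|---|
| Flat on $[-B,B]$ | $(1-\sqrt\epsilon)\,BT/\pi$ | $\tfrac12(1-\epsilon)(BT/\pi)^2$ |
| $S\propto e^{-\omega^2/2B^2}$ | $\operatorname{erf}^{-1}(1-\epsilon)\,BT/\pi$ | $\ln(1/\epsilon)\,(BT)^2/4\pi$ |

In the first row the support of $\Sigma$ has cross-sections of length $2B-|\omega|$, and capping them at $\mu$ loses a fraction $(1-\mu/2B)^2$ of the power. In the second row each cross-section carries a Gaussian of variance $B^2/2$.

For a flat spectrum, the volume of a subset of the support is proportional to its power. Both minima are then approached by the same reservoirs, for every $n$.

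### Comparison of the Two Layer Orderings

**Theorem 3 (Order of the layers).** *Let $n=2$.*

*(a) A family of two-layer LRC→memristor reservoirs that fills the window has $M\ge(\nu_2(\epsilon)-o(1))\,T^2/8\pi^2$.*

*(b) There is a family of two-layer memristor→LRC reservoirs with fading memory that fills the window with $M=O(T)$ and $N=O(T^2)$. Its first layer consists of memristor pairs with distinct constant biases.*

The restriction to nearly equal-time products found in [4] is thus not inherent in placing the memristors first. With enough differently biased pairs, that ordering has the optimal exponents, and the reverse ordering does not.

## Discussion

For Gaussian inputs, the two kinds of element in a hybrid reservoir pay for different things. State variables pay for the $n$-dimensional set of delays, and memristors pay for the $(n-1)$-dimensional set of lags. Feedback, strong driving and more elaborate devices cannot lower the leading cost, because Theorem 1 already allows them.

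The construction is idealized. Like the definition of capacity in [4], it ignores noise and allows arbitrary coupling gains. The quadratic response of a weakly driven memristor is small and must be amplified, and the weights in Theorem 3(b) are badly conditioned. Noise leaves Theorem 1 intact but may raise the attainable cost.

Time invariance of the readout also matters. Reservoirs that sample one nonlinear node in step with a clock [12] fall outside the model. Finally, for a general spectrum the two infima in eqn. (2) are approached by different sets. Theorem 2 gives a range of attainable pairs $(M,N)$, but we do not claim that it gives all of them.

## Supplemental Material

### I. Preliminaries

**Gaussian products.** Let $Q$ be the orthogonal projection onto the $n$th Wiener chaos of $u$. We use three standard facts [13]:

- The expectation of a product of centered jointly Gaussian variables is the sum, over pairings, of the products of their covariances (Isserlis' formula).
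- The variables $Qz_\tau$, $\tau\in\mathbb R^n$, span a dense subspace of the chaos.
- $\mathbb E[Qz_\tau\,Qz_{\tau'}]=\sum_\pi\prod_i c(\tau_i-\tau'_{\pi(i)})$, summed over permutations $\pi$.

Writing $\mathrm{Sym}$ for the average over permutations of $\omega_1,\dots,\omega_n$, it follows that

$$Qz_\tau\ \longmapsto\ \sqrt{n!}\;\mathrm{Sym}\big(\sqrt\Sigma\,e^{-i(\omega s+\xi\cdot d)}\big)\tag{4}$$

extends to an isometry of the complexified chaos into the symmetric functions in $L^2(\mathbb R^n)$. A time shift by $t$ becomes multiplication by $e^{i\omega t}$.

The *gap* of $\tau$ is $\min_{i\ne j}|\tau_i-\tau_j|$. As the gap tends to infinity, both $\|z_\tau\|$ and $\|Qz_\tau\|$ tend to $1$. Hence $\|z_\tau-Qz_\tau\|\to0$.

**Water-filling.** Consider functions $0\le\varrho\le1$ on $\mathbb R^n$. Let $A_N(\nu)$ be the supremum of $\int\varrho\Sigma$ subject to $\int\varrho\le\nu$. Let $A_M(\mu)$ be the supremum subject to $\int\varrho(\omega,\xi)\,d\xi\le\mu$ for almost every $\omega$.

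Each supremum is attained by an indicator function, obtained by keeping the largest values of $\Sigma$ overall or in each cross-section. Breaking ties by distance from the origin makes the set symmetric.

Both $A_N$ and $A_M$ are concave and increase continuously from $0$ towards $1$, so they are strictly increasing while below $1$. A symmetric set of power greater than $1-\epsilon$ can be truncated to an admissible one. Therefore $\nu_n(\epsilon)$ and $\mu_n(\epsilon)$ are the unique solutions of $A_N=1-\epsilon$ and $A_M=1-\epsilon$.

### II. Proof of Theorem 1

Let $\Delta_k=\{0<x_1<\dots<x_k<T\}$, which has volume $(2\pi)^kW_k$. Write $\check\phi$ for the unitary inverse Fourier transform on $\mathbb R^k$. Let $\Pi$ be the projection that restricts $\check\phi$ to $\Delta_k$.

**Lemma 1.** *Let $\sigma\in L^2(\mathbb R^k)$ be real and bounded. Let $\phi_1,\dots,\phi_m$ be orthonormal, and suppose that $\|\Pi\phi\|_2^2\le\|\phi\|_2^2/n!$ for every $\phi$ in their span. Put*

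$$R(x)=n!\sum_j\Big|\int\phi_j(\xi)\,\sigma(\xi)\,e^{i\xi\cdot x}d\xi\Big|^2 .$$

*Then $\varrho=(n!/W_k)\sum_j|\Pi\phi_j|^2$ satisfies $0\le\varrho\le1$ and $\int\varrho\le m/W_k$, and*

$$\Big(\frac1{|\Delta_k|}\int_{\Delta_k}R\Big)^{1/2}\le\Big(\int\varrho\,\sigma^2\Big)^{1/2}+\Big(n!\int|\check\sigma(x)|^2\,\frac{|\Delta_k\triangle(\Delta_k+x)|}{|\Delta_k|}\,dx\Big)^{1/2}.\tag{5}$$

*Proof.* The bound on $\int\varrho$ is immediate. For a unit vector $\phi$ in the span, Cauchy–Schwarz gives $|\Pi\phi(\xi)|^2\le W_k\|\Pi\phi\|_2^2\le W_k/n!$. The maximum of the left side over such $\phi$ is $\sum_j|\Pi\phi_j(\xi)|^2$, so $\varrho\le1$.

By Plancherel's theorem, the left side of eqn. (5) equals $\big((n!/W_k)\sum_j\|\Pi\sigma\phi_j\|_2^2\big)^{1/2}$. Write $\Pi\sigma=\sigma\Pi+[\Pi,\sigma]$ and apply the triangle inequality. The part $\sigma\Pi$ gives the first term on the right.

In the $x$ variables the commutator has kernel

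$$(2\pi)^{-k/2}\,\check\sigma(x-x')\,\big(1_{\Delta_k}(x)-1_{\Delta_k}(x')\big).$$

The sum $\sum_j\|[\Pi,\sigma]\phi_j\|_2^2$ is at most the squared $L^2$ norm of this kernel, which gives the second term. ∎

**Reduction to the chaos.** Let $\mathcal V$ be the span of the outputs and the constant. For $x\in\mathcal V$ we have $\mathbb E[x\,Qz_\tau]=\mathbb E[Qx\,Qz_\tau]$ and $\|Qx\|\le\|x\|$. Therefore

$$\sqrt{m_n(\tau)}\;\|z_\tau\|\le\|\mathrm{proj}_{Q\mathcal V}\,Qz_\tau\|+\|z_\tau-Qz_\tau\| .$$

Call $\tau\in\Delta_n$ *good* if $m_n(\tau)>1-\epsilon$ and its gap exceeds $\sqrt T$. Since $m_n$ is symmetric, good points make up a fraction $1-o(1)$ of $\Delta_n$. Uniformly over them,

$$\|\mathrm{proj}_{Q\mathcal V}\,Qz_\tau\|^2\ge1-\epsilon-o(1).\tag{6}$$

**The bound on $N$.** Under eqn. (4), $Q\mathcal V$ has an orthonormal basis of at most $N$ symmetric functions. The left side of eqn. (6) is then the function $R(\tau)$ of Lemma 1, with $k=n$ and $\sigma=\sqrt\Sigma$ in the variables $\omega_1,\dots,\omega_n$. The hypothesis of the lemma holds because the $n!$ permuted copies of $\Delta_n$ are disjoint.

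The last term of eqn. (5) does not depend on the circuit, and it tends to zero by dominated convergence. Thus $A_N(N/W_n)\ge1-\epsilon-o(1)$, which proves the bound.

**The bound on $M$.** Let $f_j$ be the image of $Qy_j(0)$ under eqn. (4). By joint stationarity, the image of $Qy_j(t)$ is $e^{i\omega t}f_j$. The projection $Q$ annihilates constants, values of $u$ and independent sources.

For almost every $\omega$, put

$$\mathcal F_\omega=\mathrm{span}\{f_1(\omega,\cdot),\dots,f_M(\omega,\cdot)\}\subset L^2(\mathbb R^{n-1}).$$

The functions $f$ with $f(\omega,\cdot)\in\mathcal F_\omega$ almost everywhere form a closed subspace. It contains every $e^{i\omega t}f_j$, so it contains the image of $Q\mathcal V$.

Gram–Schmidt gives orthonormal bases of the $\mathcal F_\omega$ that are measurable in $\omega$. Let $R_\omega$ be the corresponding function of Lemma 1, with $k=n-1$ and $\sigma_\omega=\sqrt{\Sigma(\omega,\cdot)}$. Permutations of the frequencies preserve each hyperplane $\sum_i\omega_i=\omega$ and its measure $d\xi$, and they fix the elements of $\mathcal F_\omega$. Hence

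$$\|\mathrm{proj}_{Q\mathcal V}\,Qz_\tau\|^2\le\int R_\omega(d)\,d\omega .\tag{7}$$

The right side does not depend on $s$.

We check the hypothesis of Lemma 1. For $\phi\in\mathcal F_\omega$, the quantity

$$\Big|\int\phi\,e^{i\xi\cdot d}\,d\xi\Big|=\Big|\int\phi\,e^{i\sum_i\omega_i\tau_i}\,d\xi\Big|$$

is unchanged when the delays are permuted. These permutations act on $d$ by volume-preserving linear maps, which carry $\Delta_{n-1}$ to $n!$ disjoint sets. Thus $\|\Pi\phi\|_2^2\le\|\phi\|_2^2/n!$.

Next, a fraction $1-o(1)$ of the lags $d\in\Delta_{n-1}$ belong to some good $\tau$. Indeed, fix $\delta>0$. A lag with $d_n\le(1-\delta)T$ occurs in $\Delta_n$ for an interval of $s$ of length at least $\delta T$. Those among them with no good $s$ therefore have volume $o(T^n)/(\delta T)=o(T^{n-1})$. Now let $\delta\to0$.

By eqns. (6) and (7), the average of $\int R_\omega\,d\omega$ over $\Delta_{n-1}$ is at least $1-\epsilon-o(1)$. Apply eqn. (5) for each $\omega$, and then Minkowski's inequality in $L^2(d\omega)$. The first term is at most $A_M(M/W_{n-1})^{1/2}$. The second tends to zero by dominated convergence, because $\iint|\check\sigma_\omega(x)|^2\,dx\,d\omega=1$. Thus $A_M(M/W_{n-1})\ge1-\epsilon-o(1)$. ∎

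### III. Delays from LRC Circuits

We use the evenly spaced spectrum of [3, 4], and need an exact count of its size. Let $F=-F$ be a finite union of bounded intervals. The *comb on $F$ of length $L$* consists of the sub-circuits with eigenvalues

$$-\frac\Lambda L\pm\frac{2\pi ik}L,\qquad k=0,1,2,\dots,\quad \frac{2\pi k}L\in F .$$

It has $|F|L/2\pi+O(1)$ state variables. Write $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$.

**Lemma 2.** *Let $\delta>0$, and take finitely many real Schwartz functions $g$ with $\hat g$ supported in $F$. There are $\Lambda,D,L_0$ with the following property. For $L\ge L_0$ and $D\le s\le L-D$, each $g(\cdot-s)$ is within $\delta$ in $L^1(\mathbb R)$ of a linear combination of the impulse responses of the comb.*

*Proof.* Put $\gamma=\Lambda/L$. By Poisson summation,

$$1_{t\ge0}\;e^{-\gamma(t-s)}\sum_{j\in\mathbb Z}g(t-s-jL)$$

is such a combination. Split $g=g_0+g_1$, with $g_0=g\,1_{(-D,D)}$.

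For $g_0$, the terms with $j<0$ vanish. The term $j=0$ differs from $g_0(\cdot-s)$ by at most $(e^{\gamma D}-1)\|g\|_1$. The terms with $j>0$ have total norm at most $e^{\gamma D}\|g\|_1/(e^\Lambda-1)$.

The part $g_1$ contributes an error of at most $\big(1+e^\Lambda/(1-e^{-\Lambda})\big)\|g_1\|_1$. Choose $\Lambda$ large, then $D$, then $L_0$. ∎

A comb driven by a stationary signal $y$ therefore reproduces $(g*y)(t-s)$ with $L^p$ error at most $\delta\|y\|_{L^p}$.

### IV. Memristors as Squarers

In this section a *signal* is a causal, time-invariant function of $u$ with continuous paths and finite moments of all orders. Write $\partial=d/dt$. Choose an operating point $0<\eta_0\le(1-\chi)/2$, and put

$$a=1-\chi\eta_0,\qquad b=1-2\chi\eta_0,\qquad H=\frac\chi2\,\frac{\partial+2\alpha}{a\partial+\alpha b}.$$

Both $H$ and $H^{-1}$ are a constant plus a stable first-order filter, so they are bounded on stationary signals in every $L^p$. The next lemma is a version of the Volterra expansion in [4] that includes the barriers and allows unbounded driving.

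**Lemma 3.** *Let $g$ be a signal, and drive a memristor with $V=\beta(\alpha a\eta_0+\kappa g)$. For small $\kappa>0$ there is a unique stationary trajectory, and it is a signal. Almost surely, the effect of the initial state, and of any exponentially decaying change in $g$, decays exponentially. With $f=(a\partial+\alpha b)^{-1}g$,*

$$\eta-\eta_0=\kappa f+\kappa^2H(f^2)+O(\kappa^3)\quad\text{in every }L^p,\ p<\infty.\tag{8}$$

*Proof.* With $x=\eta-\eta_0$, eqn. (1) becomes

$$(a-\chi x)\dot x+\alpha(b-\chi x)x=\kappa g+J .\tag{9}$$

Here $J$ is the inward reaction of the barriers. On the whole state interval,

$$\frac{b-\chi x}{a-\chi x}=1-\frac{\chi\eta_0}{1-\chi\eta}\ge\frac12 .$$

The restoring term thus points inward at both barriers, so $|J|\le\kappa|g|\,1_{\{|x|\ge\eta_0\}}$. It also follows that $\partial|x|\le-\alpha|x|/2+\kappa|g|/(1-\chi)$. Up to an exponentially decaying transient,

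$$|x|\le\kappa G,\qquad G(t)=\frac1{1-\chi}\int_0^\infty e^{-\alpha r/2}\,|g(t-r)|\,dr .$$

Now compare two solutions $\eta,\eta'$ with drives $g,g'$. Use the increasing coordinate $\varphi=\eta-\chi\eta^2/2$. The barriers can only decrease $|\varphi-\varphi'|$, so

$$\partial|\varphi-\varphi'|\le-k(t)\,|\varphi-\varphi'|+\kappa|g-g'|,\qquad k=\alpha\,\frac{b-\chi(x+x')}{a-\chi(x+x')/2}.$$

We have $k\ge\alpha/2-C(|x|+|x'|)$, with $C$ depending only on $\alpha$ and $\chi$. Up to an integrable transient, $k\ge\alpha/2-2C\kappa G$. For small $\kappa$, the ergodic theorem gives this lower bound a positive time average, both forward and backward in time.

Gronwall's inequality now gives the exponential decay. It also shows that solutions started ever further in the past converge to a limit independent of their initial states. This limit is the unique stationary trajectory.

On that trajectory $|J|\le\kappa|g|(\kappa G/\eta_0)^2$, which is $O(\kappa^3)$ in every $L^p$. Rewriting eqn. (9) as

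$$(a\partial+\alpha b)x=\kappa g+\tfrac\chi2(\partial+2\alpha)x^2+J$$

gives $x=\kappa f+H(x^2)+O(\kappa^3)$. Since $x=O(\kappa)$, we get $x=\kappa f+O(\kappa^2)$. Substituting this into $H(x^2)$ proves eqn. (8). ∎

**One memristor and two LRC sub-circuits square any signal.** A sub-circuit with $\omega_0=0$ realizes a first-order filter, since $\dot q+\gamma q=(\partial+\gamma)^{-1}V$. Given a signal $y$, use one to form $f=\lambda(\partial+\lambda)^{-1}y$. Then

$$g=(a\partial+\alpha b)f=a\lambda(y-f)+\alpha bf$$

is available as a drive for the memristor. A second sub-circuit forms

$$\kappa^{-2}H^{-1}(\eta-\eta_0-\kappa f)=f^2+O(\kappa).$$

Taking $\lambda$ large and then $\kappa$ small, this approximates $y^2$ in any given $L^p$.

Now consider any finite layered circuit of LRC sub-circuits and ideal squarers. Squaring is continuous from $L^{2p}$ to $L^p$. By induction over the layers, replacing each squarer by this module reproduces all the signals to any desired accuracy. The same induction, with the decay statement of Lemma 3, gives fading memory. Each squarer costs one memristor and five state variables, whatever the accuracy.

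### V. Selecting the Strongest Aliases

Let $E$ be an admissible finite union of cubes from the grid of side $\ell$ in the coordinates $(\omega,\xi)$. We ignore cube boundaries. Put

$$h=\frac{2\pi}\ell,\qquad r(\omega)=\frac{|E_\omega|}{\ell^{\,n-1}},\qquad r_*=\max_\omega r(\omega).$$

Choose $\theta\in\mathbb R^{n-1}$ so that $1$ and the coordinates of $\theta/h$ are rationally independent. For $0\le j<r_*$ define

$$F_j=\{\omega:r(\omega)>j\},\qquad\Gamma_j=j\theta+h\mathbb Z^{n-1}.$$

**Lemma 4.** *There are $\epsilon'<\epsilon$, a real even $P\in C_c^\infty(\mathbb R)$, and a finite list of finite sums*

$$\Psi=P(\omega_1)\cdots P(\omega_n)\sum_j\sum_{d'\in\Gamma_j}\hat g_{j,d'}(\omega)\,e^{-i\xi\cdot d'}\tag{10}$$

*with the following properties. Each $g_{j,d'}$ is a real Schwartz function with $\hat g_{j,d'}$ supported in $F_j$. For every $d\in[0,h]^{n-1}$, some $\Psi$ in the list satisfies $\int|e^{-i\xi\cdot d}-\Psi|^2\,\Sigma<\epsilon'$.*

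*Proof.* **Ranking the aliases.** Approximate $S$ in $L^1$ by $p\,1_{[-B,B]}$, where $p$ is a nonconstant even polynomial that is positive on $[-B,B]$. Let $w=\prod_i(p\,1_{[-B,B]})(\omega_i)$. Make the approximation close enough that

$$\int_E\Sigma-2\|w-\Sigma\|_1>1-\epsilon .$$

Call two points *aliases* if they have the same $\omega$ and their values of $\xi$ differ by an element of $\ell\mathbb Z^{n-1}$. Almost every alias class contains exactly $r(\omega)$ points of $E$. Each class contains boundedly many points with $w>0$.

In almost every class the positive values of $w$ are distinct. To see this, note that $\prod_ip(\omega_i)$ is unbounded along every line through a point where it is nonzero. It is therefore not invariant under any nonzero translation, so ties lie in countably many zero sets of nonzero polynomials.

Let $E'$ consist of the $r(\omega)$ points with the largest positive $w$ in each class, or of all the points with positive $w$ if there are fewer. Then $\int_{E'}w\ge\int_Ew$, and so $\int_{E'}\Sigma>1-\epsilon$.

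**Interpolating.** For the moment take $P=(p\,1_{[-B,B]})^m$, and allow complex $g_{j,d'}$. Put $\zeta=e^{-i\xi\cdot\theta}$. The closure in $L^2(\Sigma)$ of the sums (10) contains every function

$$w^m\sum_j b_j\,\zeta^j\tag{11}$$

in which $b_j$ is bounded, measurable, constant on alias classes, and zero for $\omega\notin F_j$. Indeed, $b_j$ is a function on $F_j\times(\mathbb R^{n-1}/\ell\mathbb Z^{n-1})$. It is an $L^2$ limit of finite Fourier series in $\xi$ whose coefficients are smooth functions of $\omega$ supported in $F_j$. The weight $w^{2m}\Sigma$ is bounded and has bounded support, so the convergence carries over.

On a single class, eqn. (11) is $w^m$ times an arbitrary polynomial in $\zeta$ of degree less than $r(\omega)$. The values of $\zeta$ at two aliases differ by a factor $e^{-2\pi ik\cdot\theta/h}\ne1$. Only finitely many $k$ occur within the support of $w$, so these values are uniformly separated there.

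Let $\mathcal L_X$ be the Lagrange basis polynomials for the points $X$ of $E'$ in the class. Their coefficients are uniformly bounded. At each point $X'$ of the class, set

$$\Psi_m(X')=\sum_{X}\Big(\frac{w(X')}{w(X)}\Big)^m\,\mathcal L_X\big(\zeta(X')\big)\,e^{-i\xi(X)\cdot d}.$$

This has the form (11), because $w$ is bounded below on its support. On $E'$ it equals $e^{-i\xi\cdot d}$. Off $E'$, every ratio $w(X')/w(X)$ is less than $1$, so $\Psi_m$ tends boundedly to zero. By dominated convergence, uniformly in $d$,

$$\int|e^{-i\xi\cdot d}-\Psi_m|^2\,\Sigma\ \longrightarrow\ 1-\int_{E'}\Sigma\ <\ \epsilon .$$

**Making the list finite.** Fix a large $m$. The map $d\mapsto e^{-i\xi\cdot d}$ is continuous into $L^2(\Sigma)$, so a finite net in $[0,h]^{n-1}$ suffices. Approximate the corresponding $\Psi_m$ by finite sums. Then replace $P$ by a real even function in $C_c^\infty$ that is close to it in $L^2$.

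Finally, average each $\Psi$ with $\overline{\Psi(-\omega,-\xi)}$. This reflection is an isometry that fixes the targets, so the error does not increase, and the functions $g_{j,d'}$ become real. ∎

### VI. Proof of Theorem 2

**Reduction to cubes.** Approximate $E$ in measure by a symmetric finite union $E^1$ of cubes from a fine grid. In each slab of the grid in $\omega$, delete cubes until the cross-section first has measure at most $\sup_\omega|E_\omega|+\ell^{n-1}$. Treat opposite slabs symmetrically.

The deleted volume is at most $|E^1\setminus E|$. Since $\Sigma$ is bounded, a close enough approximation remains admissible and satisfies the strict bounds by $\mu$ and $\nu$. We may therefore assume that $E$ is as in Section V.

**The reconstruction.** Take $P$ and the list from Lemma 4. Let $v$ be the input filtered with transfer function $P$, and define $Y_d$ by eqn. (3). Given $\tau\in\Delta_n$, write its lag as $d=hk+d^0$, with $k\in\mathbb Z^{n-1}$ and $d^0\in[0,h)^{n-1}$. Take the $\Psi$ that belongs to $d^0$, and set

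$$\hat z=\sum_j\sum_{d'\in\Gamma_j}\big(g_{j,d'}*Y_{hk+d'}\big)(-s).\tag{12}$$

Expand $\|z_\tau-\hat z\|^2$ by Isserlis' formula. For fixed values of the convolution variables, each term has two Gaussian factors near each time $-\tau_i$. Pairings that join different $i$ vanish as the gap grows, because all the covariances of $u$ and $v$ decay. Dominated convergence carries this through the convolutions. The one remaining pairing gives

$$\|z_\tau-\hat z\|^2=\int|e^{-i\xi\cdot d^0}-\Psi|^2\,\Sigma+o(1)\le\epsilon'+o(1).$$

The error term is uniform because the list is finite. Since $\|z_\tau\|\to1$, there is an $\epsilon''<\epsilon$ such that $\|z_\tau-\hat z\|^2\le\epsilon''\|z_\tau\|^2$ whenever the gap exceeds a constant.

**The circuit.** We first use ideal squarers. Fix a tolerance $\delta$, and let $D$ be the largest margin that Lemma 2 requires for the finitely many filters below. It does not depend on $T$.

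1. A comb of length $T+O(1)$ driven by $u$ supplies $v(t-s')$ for $D\le s'\le T+2D$.

2. One squarer forms $v(t-D)^2$. The process $v^2$ is band-limited, so $v^2=g*v^2$ for some real Schwartz $g$ with $\hat g$ compactly supported. A second comb of length $T+O(1)$ therefore supplies $v(t-s')^2$ for $2D\le s'\le T+2D$.

3. For each $j$ and each $d\in\Gamma_j\cap\Delta_{n-1}$ we form $Y_d(t-2D)$. Write it as $Uv'$, where $v'$ is the last factor. Only $O(T^{n-2})$ different partial products $U$ occur. Each of them, together with its square, takes a bounded number of squarers, by polarization. Step 2 supplies $v'^2$. The identity
$$2Uv'=(U+v')^2-U^2-v'^2$$
then costs one further squarer for each $d$.

4. For $d\in\Gamma_j\cap\Delta_{n-1}$, the signal $Y_d(t-2D)$ drives a comb on $F_j$ of length $T-d_n+C$, where $C$ is a sufficiently large constant.

Suppose that $s$ and the gap of $\tau\in\Delta_n$ exceed a sufficiently large constant. Then every lag $hk+d'$ in eqn. (12) lies in $\Delta_{n-1}$, and step 4 supplies every term of that equation.

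There are boundedly many terms. Each is obtained by boundedly many sums, squares and convolutions with kernels of bounded $L^1$ norm. By Hölder's inequality, the total error from the combs is $O(\delta)$, uniformly in $T$ and $\tau$. For small $\delta$, the relative squared error therefore stays below a constant less than $\epsilon$. The excluded delays have volume $O(T^{n-1})$.

For each $T$, now replace the squarers by the modules of Section IV. The readout weights from Lemma 2 are bounded for fixed $T$, so sufficiently accurate modules preserve $m_n>1-\epsilon$ on the same set. The resulting hybrid reservoir has fading memory, and its depth is bounded in terms of $n$.

**The count.** The number of squarers, and hence of memristors, is

$$M=\frac{r_*}{h^{n-1}}\,\frac{T^{n-1}}{(n-1)!}+O(T^{n-2})=\sup_\omega|E_\omega|\;W_{n-1}+O(T^{n-2}).$$

Steps 1–3 use $O(T^{n-1})$ state variables. The integral of $T-d_n$ over $\Delta_{n-1}$ is $T^n/n!$, and $\ell^{n-1}\sum_j|F_j|=|E|$. Including step 4, we get

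$$N=\sum_j\frac{|F_j|}{2\pi h^{n-1}}\,\frac{T^n}{n!}+O(T^{n-1})=|E|\,W_n+O(T^{n-1}).\qquad∎$$

### VII. Proof of Theorem 3

**(a)** The LRC outputs are affine in $u$, so $Q$ annihilates them. Hence $Q\mathcal V$ has dimension at most $M$, and the proof of the bound on $N$ applies with $M$ in its place.

**(b)** Choose distinct operating points in $(0,(1-\chi)/2]$, with associated quantities $a_j,b_j,H_j$. The rate $\lambda_j=\alpha b_j/a_j$ varies over an interval as the operating point varies. Put $f_j=(\partial+\lambda_j)^{-1}u$.

At the $j$th operating point, drive two memristors as in Lemma 3, with $g=\pm a_ju$. As for the paired memristors of [4], the linear terms cancel in their sum. After subtracting a constant and dividing by $2\kappa^2$, that sum converges to $w_j=H_j(f_j^2)$ as $\kappa\to0$. Since $(\partial+2\lambda_j)f_j^2=2uf_j$,

$$uf_j=\frac{a_j}\chi\,\frac{(\partial+\lambda_j)(\partial+2\lambda_j)}{\partial+2\alpha}\,w_j .\tag{13}$$

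**$O(T)$ rates suffice for all lags.** Fix $\delta>0$, and choose $\psi\in C_c^\infty(0,1)$ with $\|\psi*u-u\|<\delta$. Let $\lambda$ be an interior point of the interval of rates.

The Laguerre functions $\sqrt{2\lambda}\,e^{-\lambda t}L_k(2\lambda t)$ form an orthonormal basis of $L^2(0,\infty)$. They are eigenfunctions of $-(2\lambda)^{-1}\partial\,t\,\partial+\lambda t/2$, with eigenvalues $k+\frac12$. For $0\le d\le T$, the quadratic form of this operator at $\psi(\cdot-d)$ is $O(T)$. The first $K$ Laguerre functions therefore approximate $\psi(\cdot-d)$ with squared error $O(T/K)$.

These $K$ functions are $L^2$ limits of linear combinations of $e^{-\lambda_1t},\dots,e^{-\lambda_Kt}$ as the distinct rates tend to $\lambda$, by taking divided differences. Because $S$ is bounded, the $L^2$ error of a kernel controls the error of its output. With $K=O(T)$ pairs we thus obtain, for every $d\in[0,T]$, coefficients $c_j(d)$ such that

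$$\Big\|\sum_jc_j(d)f_j(t)-u(t-d)\Big\|<2\delta .$$

Then $Y_d=\sum_jc_j(d)\,uf_j$ is within $O(\delta)$ of $u(t)u(t-d)$.

**The common delay.** The map $\tau\mapsto z_\tau$ is uniformly continuous in mean square. It therefore suffices to treat $O(T)$ lags on a fine fixed grid, and to replace a pure delay by a band-limited approximate identity. By Lemma 2, a comb with $O(T)$ variables driven by $Y_d$ recovers $z_\tau$ within $O(\delta)$ for all $D\le s\le T$.

It remains to do this in a single LRC layer. By eqn. (13),

$$Y_d=\sum_{m=0}^2\frac{\partial^m}{\partial+2\alpha}\,X_{d,m},$$

where each $X_{d,m}$ is a linear combination of the $w_j$. The transfer functions of a comb are strictly proper, so their products with $\partial^m/(\partial+2\alpha)$ are proper. For large $T$ the comb has no pole at $-2\alpha$.

By partial fractions, every output of the comb driven by $Y_d$ is then an exact linear combination of

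- the outputs of three identical combs driven by $X_{d,0},X_{d,1},X_{d,2}$;
- the three signals $(\partial+2\alpha)^{-1}X_{d,m}$;
- the $X_{d,m}$ themselves.

As $\kappa\to0$, all of these are limits of affine combinations of the outputs of a two-layer reservoir with $M=O(T)$ and $N=O(T^2)$. Choose $\delta$ small, and then choose $\kappa$ small for each $T$. The resulting family fills the window, and it has fading memory by Lemma 3. ∎
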